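\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\clients}{\mathcal{C}}
\newcommand{\Ran}{\RR_{\mathrm{an},\exp}}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Realizing Shared-State Factorizations by Sums and Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared-state factorization computes a federated statistic by merging client summaries in a commutative monoid of fixed dimension. Mailis et al.\ proved that typed one-round tensor programs have such factorizations. Their converse assumes that the factorization is already built from the aggregations of the language. We replace this assumption by partition invariance and definability in an o-minimal structure. Every polynomial merge is realized by one round of sums. For scalar records, every definable merge is realized by a bounded number of adaptive sums and maxima. For $N$ records of any fixed dimension, $O(\log N)$ sums and maxima give the exact result with high probability when records carry random keys. The unrestricted converse fails. We construct a piecewise-affine factorization on six-dimensional records for which every deterministic program with o-minimal encoders needs $\Omega(\sqrt N)$ sums and maxima, however many rounds it uses. The same bound holds for the median.
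\end{abstract}

\section{Introduction}\label{sec:intro}

A federated statistic is often specified by a summary and a rule for merging two summaries. The rule may add vectors, but it may also keep the largest entries, fuse clusters, or intersect feasible sets. Tensor languages offer a much shorter list of reductions, and they apply each reduction one coordinate at a time.

Mailis et al.~\cite{mailis} relate these two descriptions. Their Theorem~1 shows that a typed one-round program has the form
\begin{equation}\label{eq:fact}
\sigma_{\clients}(X)=\psi\Bigl(\bigoplus_{c\in\clients}\phi_{n_c}(X^{(c)})\Bigr),
\end{equation}
where client $c$ holds the $n_c$ records $X^{(c)}$ and $\oplus$ is a commutative monoid operation on a fixed space $\RR^D$. Their Theorem~2 is a converse for \emph{typed-realizable} factorizations, whose components are supplied as aggregations or contractions of the language. A semantic question remains: if a computation has some mergeable state of fixed dimension, does it have a typed program?

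We study this question for merges definable in an o-minimal structure. These include all merges given by finite formulas in arithmetic, comparisons, exponentials, and logarithms. The merge need not be continuous or cancellative, and it may couple all state coordinates.

\textbf{Why regularity matters.} Suppose an encoder sends distinct records to reals that are linearly independent over $\mathbb Q$. One sum then determines the whole data set, and every symmetric statistic has a program. A converse is informative only if it controls the encoders. Ours are integrals of definable functions. For semialgebraic factorizations, they belong to a class with which no program of bounded cost computes the median.

\textbf{Contributions.} Our results give both the converse and its limits.
\begin{enumerate}[leftmargin=*,topsep=0pt,itemsep=0pt]
\item \emph{Realization without typed witnesses}. Polynomial merges need one round of sums. Arbitrary definable merges need $O(1)$ sums and maxima on scalar records, and $O(\log N)$ on vector records with random keys (Theorem~\ref{thm:main}).
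\item \emph{Additive structure of definable merges}. In any definable commutative monoid, a product of divisors of an element $a$ is determined by boundedly many real sums once it is multiplied by a fixed power of $a$ (Theorem~\ref{thm:add}). The bounds are independent of $a$ and of the number of factors.
\item \emph{Separation from deterministic programs}. A piecewise-affine factorization on $\RR^6$ requires $\Omega(\sqrt N)$ aggregates in deterministic programs, and so does the median (Theorem~\ref{thm:sep}). Adding finitely many semialgebraic scalar aggregations to the language does not help (Corollary~\ref{cor:schemas}).
\end{enumerate}

\textbf{Scope.} As in~\cite{mailis}, computation is over exact reals and state size counts real coordinates. We use the conservative extensions of that language by record-wise and shared-only primitives. Shared-only maps are unrestricted in both the upper and the lower bounds. We make no claim about server running time, bit complexity, or privacy.

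\textbf{Paper structure.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:real} states the realization results, Section~\ref{sec:limits} states the lower bounds, and Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app:related} covers related work. The other appendices contain the proofs.

\section{Definable factorizations and typed programs}\label{sec:model}

This section specifies the two classes that we compare. The first is described by a merge, and the second by the reductions available to a program.

\subsection{Semantic objects}\label{subsec:objects}

We flatten the non-record axes, so a record is a point of $\RR^d$. Fix an o-minimal expansion of the real field, and let \emph{definable} mean definable in it with parameters~\cite{vdd,vddm}. Examples are the semialgebraic sets and the structure $\Ran$ generated by restricted analytic functions and the exponential.

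\begin{definition}[Definable factorization]
A computation $\sigma$ is \emph{partition-invariant} if its value depends only on the concatenation of the client tensors. A factorization~\eqref{eq:fact} with state space $M=\RR^D$ is \emph{definable} if $\oplus$ and $\phi_1$ are definable. No condition is placed on $\psi$ or on the other maps $\phi_n$.
\end{definition}

Partition invariance is necessary for a typed realization, by virtual-global consistency~\cite[Proposition~3]{mailis}. We write the merge multiplicatively, with identity $1$, and write $s\mid t$ if $t\in sM$. For a record $x$, a finite multiset $X$ of records, and $a\in M$, put
\[
[x]=\phi_1(x),\qquad \mu(X)=\prod_{x\in X}[x],\qquad U_a=\{x\in\RR^d:[x]\mid a\}.
\]
Giving each record its own client shows that a partition-invariant computation equals $\psi(\mu(X))$ when $N=|X|\ge1$. Its value for $N=0$ is a constant, and one count detects that case. We therefore assume $N\ge1$.

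Any definable commutative semigroup $M_0\subseteq\RR^{D-1}$ fits this setting. Embed it in $\RR^D$ and choose two points $1,\bot\notin M_0$. Let $1$ be the identity, and let the product of two other points be $\bot$ unless both lie in $M_0$.

\subsection{Sum--max programs}

\begin{definition}[Sum--max program]
A \emph{sum--max program} is an iterative typed program in which every aggregated coordinate has the form
\[
\sum_{x\in X}f(x;\theta)\qquad\text{or}\qquad\max_{x\in X}f(x;\theta),
\]
where $\theta$ is the current shared state and $f$ is a real-valued \emph{encoder}. After each round, a shared-only map computes the next state from $\theta$ and the new aggregates. The \emph{cost} is the number of aggregated coordinates over all rounds. A \emph{randomized} program runs on records extended by additional coordinates, called keys, that are independent and uniform on $(0,1)$.
\end{definition}

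The language requires an identity for each merge. To obtain one for the maximum, apply the increasing bijection $z\mapsto z+\sqrt{1+z^2}$ onto $(0,\infty)$. Then use the merge on $\RR$ that keeps the argument of larger absolute value, preferring the positive one in a tie. Its identity is $0$. Multiplying the transformed encoder by an indicator gives the maximum over a definable subset of the records, and $0$ if that subset is empty.

\begin{definition}[Tame encoder]
A map is \emph{tame} if each coordinate has the form $\int_0^1g(x,\theta,\tau)\,d\tau$, where $g$ is definable and integrable in $\tau$ for all $(x,\theta)$.
\end{definition}

Definable maps are tame. If $g$ is semialgebraic, its integral is a polynomial in globally subanalytic functions and their logarithms~\cite[Theorem~1.3]{cm}. Thus the tame encoders of the semialgebraic structure are definable in $\Ran$.

\section{Realization of shared-state factorizations}\label{sec:real}

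We first state the converse and then the structural result behind it. The proofs are in Appendices~\ref{app:add} and~\ref{app:real}.

\subsection{One-round and iterative realization}

\begin{theorem}[Realization by sums and maxima]\label{thm:main}
Let $\sigma$ be a partition-invariant computation on records in $\RR^d$ with a definable factorization, of any state dimension. There is a constant $C$, depending only on $\phi_1$ and $\oplus$, for which the following programs exist with tame encoders.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item If $\oplus$ is a polynomial map or a group operation, a one-round program of cost at most $C$ computes $\sigma$ using sums only.
\item If $d=1$, a deterministic sum--max program of cost at most $C$ computes $\sigma$.
\item For every $d$ and every integer $T\ge1$, a randomized sum--max program of cost at most $CT$ returns either $\sigma(X)$ or a failure flag. It fails with probability at most $CN2^{-T}$.
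\end{enumerate}
\end{theorem}

In parts (a) and (b), one program serves all client and record counts. In part (c), cost $O(\log(N/\eta))$ gives failure probability at most $\eta\le1/2$. Part (a), followed by~\cite[Theorem~1]{mailis}, shows that a polynomial merge can always be replaced by vector addition on a state of fixed dimension.

\begin{example}[Cluster totals]
Split scalar data at every gap whose length is at least one tenth of the range, and report the total of each cluster. Adding records never splits a cluster. The endpoints and totals of at most eleven clusters therefore form a mergeable semialgebraic state. Its merge is discontinuous and couples the coordinates. Part (b) realizes the computation with boundedly many sums and maxima.
\end{example}

\subsection{Additive structure of definable merges}

\begin{theorem}[Additive structure]\label{thm:add}
For every definable factorization there are integers $m,q\ge1$ and a tame map $\Lambda:\RR^d\times M\to\RR^q$ with the following property. For every $a\in M$ and all finite multisets $P,P'$ in $U_a$,
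\[
\sum_{x\in P}\Lambda(x;a)=\sum_{x\in P'}\Lambda(x;a)
\quad\Longrightarrow\quad a^m\mu(P)=a^m\mu(P').
\]
\end{theorem}

The proof uses a dimension count to find commuting vector fields, and these give local additive coordinates. A bounded number of auxiliary records then connects any two multisets with equal sums. The factor $a^m$ absorbs the auxiliary records.

To apply the theorem, the server learns a part $B$ of the data with boundedly many distinct values. It also finds $a$ such that $a^m\mid\mu(B)$ and all remaining records lie in $U_a$. One round of sums then determines $\mu(X)$. Maxima and random keys are used only to find $B$ and $a$.

\section{Limits of deterministic typed programs}\label{sec:limits}

The conclusions of parts (a) and (b) of Theorem~\ref{thm:main} both fail for general semialgebraic factorizations. The proofs are in Appendix~\ref{app:lower}.

\begin{proposition}[One round is insufficient]\label{prop:second}
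The second largest of a multiset of reals has a semialgebraic factorization. No deterministic one-round sum--max program with definable encoders computes it for all $N$.
\end{proposition}

For the main separation, a record is a triple $x=(v_1,v_2,v_3)$ of compact intervals, stored in $\RR^6$ by left endpoints and lengths. Write $v^-$ and $v^+$ for the closed leftmost and rightmost quarters of $v$. With indices modulo $3$, define
\[
S_j(x)=\{t\in\RR^3:t_j\in v_j^-,\ t_{j+1}\in v_{j+1}^+\},\qquad S(x)=S_1(x)\cup S_2(x)\cup S_3(x).
\]
Set $S(x)=\varnothing$ if a stored length is not positive. Let $\sigma^\star(X)$ be $1$ if $\bigcap_{x\in X}S(x)\ne\varnothing$, and $0$ otherwise.

\begin{theorem}[Separation]\label{thm:sep}
The computation $\sigma^\star$ has a factorization in which $\phi_1$ and $\oplus$ are piecewise affine with finitely many polyhedral pieces.

Consider a deterministic sum--max program whose encoders are definable in an o-minimal structure containing $\exp$. If it computes $\sigma^\star$ on all inputs with $N\ge2$ records, then its cost $Q$ satisfies $Q(Q+3)\ge N$. The same inequality holds for the median of $N$ reals.
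\end{theorem}

The language of~\cite{mailis} admits scalar aggregation schemas other than sums and maxima. Theorem~\ref{thm:main}(b) extends the lower bound to them.

\begin{corollary}[No finite list of scalar schemas suffices]\label{cor:schemas}
Fix finitely many scalar aggregation schemas, each with a semialgebraic factorization. Consider iterative typed programs that use these schemas and record-axis contractions, and whose client-local expressions are record-wise maps definable in $\Ran$. To compute $\sigma^\star$ or the median on $N$ records, such a program must aggregate $\Omega(\sqrt N)$ coordinates in total.
\end{corollary}

Thus $\sigma^\star$ has a mergeable state of constant dimension, randomized typed cost $O(\log N)$, and deterministic typed cost $\Omega(\sqrt N)$. The median bound supplies an impossibility result of the kind that, as noted in~\cite{mailis}, does not follow from finite dimension alone.

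\section{Discussion}\label{sec:disc}

Every definable merge reduces to sums and the selection of boundedly many record values. On the line, boundedly many maxima perform the selection. In dimension six they cannot, although random sampling can do it at logarithmic cost.

We do not know whether Theorem~\ref{thm:main}(b) holds for $2\le d\le5$, or whether the logarithm in part (c) is necessary. Reading all records costs $O(N)$, so the deterministic cost of $\sigma^\star$ lies between orders $\sqrt N$ and $N$. Our constants come from o-minimal finiteness theorems and are not optimized.

\appendix

\section{Related work}\label{app:related}

This appendix compares our statements with earlier ones and identifies the techniques that we borrow.

\subsection{Federated computation and mergeable summaries}

The language, the notion of shared-state factorization, and the forward theorem are due to Mailis et al.~\cite{mailis}. Their converse allows arbitrary scalar maps but requires typed witnesses. Ours requires definability and constructs the program. Mergeable state goes back to algebraic aggregates~\cite{gray} and mergeable summaries~\cite{agarwal}. The reduction of turnstile streaming algorithms to linear sketches~\cite{lnw} is a discrete analogue of our question. It relies on deletions, which a monoid does not provide.

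\subsection{Sum decompositions and learned aggregators}

Universal sum decompositions with continuous encoders use a latent dimension that grows with the number of records~\cite{zaheer,tw}. Wagstaff et al.~\cite{wagstaff} prove that dimension $N$ is necessary for one round of continuous sums. Theorem~\ref{thm:sep} has a smaller bound, but it allows adaptivity, maxima, and discontinuous encoders. Ong and Veli\v{c}kovi\'c~\cite{ov} propose learning general commutative monoids as aggregators.

The closest realization result is that of Abe, Maehara, and Sato~\cite{abe}. They express abelian Lie group operations on Euclidean space through addition, and they treat scalar associative polynomials applied coordinatewise. The group case of Theorem~\ref{thm:main}(a) is essentially this Lie-theoretic fact, since definable groups are Lie groups~\cite{pillay}. Additive representations of continuous cancellative operations on intervals are classical~\cite{aczel}.

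\subsection{Tame algebra and combinatorial tools}

Deriving additive coordinates from a dimension bound is the idea behind the Darmois--Koopman--Pitman theorem~\cite{koopman}, and it also appears in o-minimal group configurations~\cite{cps}. Stabilization of dimension under powers is standard for algebraic semigroups~\cite{putcha,br}. Magalh\~aes~\cite{mag} studies definable semigroups under compactness and continuity assumptions.

Lemma~\ref{lem:div}(i) is the Baldwin--Saxl argument~\cite{bs}. The random selection procedure follows Clarkson's sampling method~\cite{clarkson}. Its final reduction uses minimax and sampling in the manner of Moran and Yehudayoff~\cite{my}. Lemma~\ref{lem:cycle} is built on a Condorcet cycle.

\subsection{Summary of the contribution}

To our knowledge, the additive structure theorem for arbitrary definable commutative monoids is new. So are the resulting realizations beyond the group and coordinatewise cases, and the separation between mergeable state and adaptive scalar aggregation.

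\section{Preliminary results}\label{app:prelim}

We use the following standard properties of o-minimal structures~\cite{vdd,vddm}. Definable sets and maps admit $C^k$ cell decompositions, and each cell is definably $C^k$-diffeomorphic to an open cube or a point. Definable choice holds. Definable maps do not increase dimension, and dimension obeys the fiber formula. A nonempty definable set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. In a definable family, decompositions and choices can be made definably in the parameter, the number of connected components is bounded, and the VC dimension is finite.

We also use three combinatorial theorems.
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=0pt]
\item \emph{Steinitz's lemma}~\cite{gs}. In a normed space of dimension at most $D$, vectors of norm at most $1$ with sum zero can be ordered so that all partial sums have norm at most $D$.
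\item \emph{The net theorem}~\cite{hw}. Given a probability measure on a finite set and a family of subsets of measure at least $1/2$, some set meets every member and has size bounded in terms of the VC dimension of the family.
\item \emph{Gallai's interval theorem}. Closed subintervals of a compact interval, no $b+1$ of which are pairwise disjoint, can be pierced by $b$ points. The finite case follows by greedily taking the least right endpoint, and the general case follows by compactness.
\end{itemize}

Let $b\ge1$ bound the VC dimensions of the families $\{y\in M:y\mid t\}$ and $\{y\in M:u\mid ty\}$, indexed by $t,u\in M$.

\begin{lemma}[Divisibility]\label{lem:div}
(i) In any list of $b+1$ elements of $M$, some element divides the product of the others.
(ii) If $k\ge1$ and $u\mid s_j^k$ for $j=1,\dots,(b+1)^{k-1}$, then $u\mid\prod_js_j$.
\end{lemma}

\begin{proof}
If (i) fails for $s_1,\dots,s_{b+1}$, then $s_i\mid\prod_{j\in J}s_j$ exactly when $i\in J$. The first family then shatters $b+1$ points, which is impossible.

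For (ii), the case $k=1$ is trivial. Let $k\ge2$ and consider $b+1$ of the elements, with product $s$. Suppose $u\nmid s^{k-1}$. For a set $J$ of their indices, put $t_J=\prod_{j\in J}s_j^{k-1}$. If $i\in J$, then $u\mid s_i^k\mid t_Js_i$. If $i\notin J$, then $t_Js_i\mid s^{k-1}$, so $u\nmid t_Js_i$. The second family would shatter $b+1$ points. Hence $u\mid s^{k-1}$. Group the list into blocks of size $b+1$ and apply induction to the block products.
\end{proof}

The next lemma lets a few records compensate for a change in a sum. It is used in both the upper and the lower bounds.

\begin{lemma}[Sums of arcs]\label{lem:arcs}
Let $\mathcal G$ be a definable family of continuous maps $[0,1]\to\RR^r$. There is $\delta>0$ with the following property. Take finitely many $C^1$ arcs with derivatives in $\mathcal G$, and let $K$ be the convex hull of all their increments $\gamma(\tau)-\gamma(\tau')$. Then there are $p\le r$ of these arcs $\gamma_1,\dots,\gamma_p$, possibly repeated, continuous maps $\tau_i:\delta K\to[0,1]$, and $c\in\RR^r$ such that
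\[
\sum_{i=1}^p\gamma_i(\tau_i(z))=c+z\qquad(z\in\delta K).
\]
\end{lemma}

\begin{proof}
Let $p$ be the dimension of the span of $K$. The case $p=0$ is trivial. Choose $p$ increments of maximal absolute determinant in this span, and use them as the standard basis. By Cramer's rule, $K\subseteq[-1,1]^p$. Let $\gamma_i$ be the subarc that gives the $i$-th basis vector.

All bounds below depend only on $\mathcal G$, since linear changes of coordinates can be included in the family. Each coordinate of $\gamma_i$ has oscillation at most $1$ and boundedly many intervals of monotonicity. Hence each $\gamma_i$ has length at most a constant $B\ge1$.

Let $A$ be the matrix whose $i$-th column is the unit tangent of $\gamma_i$. It is defined almost everywhere on the product of the subarcs, equipped with the product of the arclength measures. Multilinearity gives $|\int\det A|=1$, and $|\det A|\le1$. So $|\det A|\ge\kappa:=1/(2B^p)$ on a set of measure at least $1/2$. On this set, $\|A^{-1}\|\le\beta:=p^{p/2}/\kappa$.

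Remove boundedly many points from each parameter interval, and discard the intervals on which the derivative vanishes. By o-minimality, this can be done so that at most a constant number $n$ of pieces remain, and on each piece the derivative is nonzero and the unit tangent varies by at most $1/(2\beta\sqrt p)$. Put $\ell=1/(4pnB^{p-1})$. Tuples with some coordinate in a piece of length less than $\ell$ have measure at most $1/4$. Therefore some product of pieces of length at least $\ell$ contains a tuple whose matrix $A_0$ satisfies $\|A_0^{-1}\|\le\beta$.

Parametrize these pieces by arclength. The map $G(s)=\sum_i\gamma_i(s_i)$ is $C^1$ on an open cube of side $\ell$, with center $s^0$, and $\|DG-A_0\|\le1/(2\beta)$. If $|z|\le\ell/(8\beta)$, then
\[
s\longmapsto s-A_0^{-1}\bigl(G(s)-G(s^0)-z\bigr)
\]
is a $1/2$-contraction of the closed ball of radius $\ell/4$ about $s^0$. Its fixed point is continuous in $z$ and solves $G(s)=G(s^0)+z$. Take the least value of $\ell/(8\beta\sqrt p)$ over $1\le p\le r$ as $\delta$.
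\end{proof}

\section{Proof of the additive structure theorem}\label{app:add}

\begin{lemma}[Local additive coordinates]\label{lem:local}
Let $U=(0,1)^\nu$, let $a\in M$, and let $y\mapsto[y]$ be a definable map from $U$ to the divisors of $a$. There are a definable dense open set $U'\subseteq U$ and a definable closed $C^1$ one-form $\omega$ on $U'$, with values in $\RR^D$, such that the following holds. If $L$ is a primitive of $\omega$ on an open set $W\subseteq U'$, then for every $n$ the element $a^{2D}[y_1]\cdots[y_n]$ is constant along every continuous path in $W^n$ on which $\sum_iL(y_i)$ is constant.
\end{lemma}

\begin{proof}
\emph{Stabilizing the dimension.} For $0\le k\le D+1$, let
\[
Y_k=\{a^{2(D+1-k)}[y_1]\cdots[y_k]:y_1,\dots,y_k\in U\}.
\]
Writing $a^2=a'[y]$ for one $y\in U$ gives $Y_k\subseteq a'Y_{k+1}$. So the $D+2$ numbers $\dim Y_k\in\{0,\dots,D\}$ are nondecreasing, and $\dim Y_k=\dim Y_{k+1}=r$ for some $k\le D$. Let $V=(0,1)^r$. By parametrizing an $r$-cell of $Y_k$ and using definable choice, we obtain a definable map
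\[
c(v)=a^{2(D-k)}[y_1(v)]\cdots[y_k(v)]\qquad(v\in V)
\]
such that $v\mapsto a^2c(v)$ is injective. Note that $c(v)\mid a^{2D}$. For all $y,y'\in U$ we have $[y][y']\mid a^2$, so
\begin{equation}\label{eq:inj}
v\mapsto c(v)[y][y']\quad\text{and}\quad v\mapsto c(v)[y]\quad\text{are injective.}
\end{equation}

Put $F(v,y)=c(v)[y]\in Y_{k+1}$. There is a definable dense open set $\Omega\subseteq V\times U$ on which $F$ is $C^3$ and $\partial_vF$ has rank $r$. Indeed, smaller rank on an open set would contradict~\eqref{eq:inj} by the constant rank theorem. Since $\dim Y_{k+1}=r$, the full derivative also has rank $r$ on $\Omega$. Hence
\[
\partial_yF=(\partial_vF)\,\Xi
\]
for a unique definable $C^2$ matrix function $\Xi$ on $\Omega$. By the fiber formula, we can choose $v_0$ such that $U'=\{y:(v_0,y)\in\Omega\}$ is dense. Set $\omega(y)=\Xi(v_0,y)$, with values in $\RR^r\subseteq\RR^D$.

\emph{Commuting vector fields.} Let $(v_1,y_1),(v_1,y_2)\in\Omega$. By the constant rank theorem, for $v$ near $v_1$ and $y_i'$ near $y_i$ we can write
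\[
c(v)[y_i']=c(\Phi_i(v))[y_i]\qquad(i=1,2).
\]
Here $\Phi_i$ is $C^3$ in $(v,y_i')$. At $y_i'=y_i$ it is the identity, and its derivative in $y_i'$ is $\Xi(v,y_i)$. Expanding $c(v)[y_1'][y_2']$ in the two possible orders gives
\[
c(\Phi_2\Phi_1v)[y_1][y_2]=c(\Phi_1\Phi_2v)[y_1][y_2].
\]
By~\eqref{eq:inj}, $\Phi_1$ and $\Phi_2$ commute. Differentiating in $y_1'$ and $y_2'$ shows that any two of the vector fields $\Xi(\cdot,y)\xi$, with $\xi\in\RR^\nu$, have zero bracket wherever both are defined.

\emph{Linearization.} Let $E$ be the span of the vectors $\omega(y)\xi$ with $y\in U'$. Choose fields $\Xi_1,\dots,\Xi_p$ of the above form whose values at $v_0$ are a basis of $E$. For small $u=\sum_iu_i\Xi_i(v_0)\in E$, let $\chi(u)$ be the image of $v_0$ under the time-one flow of $\sum_iu_i\Xi_i$. The fields commute, so $d\chi_u(\Xi_i(v_0))=\Xi_i(\chi(u))$.

If $\omega(y)\xi=\sum_i\lambda_i\Xi_i(v_0)$, then $\Xi(\cdot,y)\xi-\sum_i\lambda_i\Xi_i$ vanishes at $v_0$ and commutes with each $\Xi_i$. It therefore vanishes at $\chi(u)$. Thus $\Xi(\chi(u),y)=d\chi_u\,\omega(y)$ on a neighborhood of $\{0\}\times U'$, and $H(u,y)=c(\chi(u))[y]$ satisfies
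\[
\partial_yH=(\partial_uH)\,\omega(y).
\]
The fields $\partial_{y_i}-\omega_i(y)\cdot\partial_u$ annihilate the $C^2$ map $H$. So do their brackets $(\partial_j\omega_i-\partial_i\omega_j)\cdot\partial_u$. Since $\partial_uH(0,y)$ is injective, $\omega$ is closed.

For a primitive $L$, the same differential equation gives
\[
c(\chi(u))[y']=c\bigl(\chi(u+L(y')-L(y))\bigr)[y]
\]
whenever $(u,y')$ is near $(0,y)$. Apply this identity to one factor at a time. For $(y_i')$ near $(y_i)$ in $W^n$, we obtain
\[
c(v_0)\prod_i[y_i']=c\Bigl(\chi\Bigl(\sum_i\bigl(L(y_i')-L(y_i)\bigr)\Bigr)\Bigr)\prod_i[y_i].
\]
Hence $c(v_0)\prod_i[y_i]$ is locally constant along the paths in the statement, and so it is constant. The lemma follows because $c(v_0)\mid a^{2D}$. The argument includes the case $E=\{0\}$, in which $\omega=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Decompose $U_a$ into cells and identify each cell of positive dimension with a cube. Apply Lemma~\ref{lem:local}, and decompose the cube into $C^1$ cells compatible with $U'$. The open cells lie in $U'$ and are simply connected, so $\omega$ has a primitive on each. The other cells have smaller dimension, and we repeat the construction on them.

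After at most $d$ stages, $U_a$ is partitioned into points and sets $W$ that are definably identified with open cubes. Each cube carries a $C^1$ map $L_W$ with definable derivative and with the path property of Lemma~\ref{lem:local}. Normalize $L_W$ to vanish at the center $y_0$, so that
\[
L_W(y)=\int_0^1dL_W\bigl(y_0+\tau(y-y_0)\bigr)(y-y_0)\,d\tau.
\]
For a part that is a point, set $L_W=0$.

The cells, their parametrizations, and the objects $k,r,c,\Omega,v_0$ can all be chosen definably in $a$. The flows in Lemma~\ref{lem:local} need not be definable, as they do not enter the definition of $\omega$. Thus the number of parts is bounded, and the maps $dL_W$ form a definable family. Let $\Lambda(x;a)$ list the pairs $(\mathbf 1_W(x),\mathbf 1_W(x)L_W(x))$ over all parts, padded with zeros. This map is tame.

Suppose that $P$ and $P'$ have equal sums of $\Lambda(\cdot;a)$. It suffices to prove the conclusion, with a common $m$, for their restrictions to each part. Indeed, the restrictions can then be exchanged one after another in the presence of a single factor $a^m$. Points are immediate. So let $P=(x_1,\dots,x_n)$ and $P'=(x_1',\dots,x_n')$ lie in one cube $W$, with equal sums of $L=L_W$.

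Apply Lemma~\ref{lem:arcs} to the arcs $\tau\mapsto L((1-\tau)x_i+\tau x_i')$. Their derivatives lie in one definable family, so $\delta$ is independent of $a,W,P,P'$. The set $K$ is the unit ball of a norm on its span. By Steinitz's lemma, we may order the pairs so that all partial sums of $L(x_i')-L(x_i)$ lie in $DK$. Move each $x_i$ to $x_i'$ along its segment, in this order. The displacement $z$ of the total sum follows a loop in $(D+1)K$ based at $0$.

Let $h=\lceil(D+1)/\delta\rceil$. On each of the $p\le D$ segments chosen by Lemma~\ref{lem:arcs}, place $h$ auxiliary records at the corresponding parameter $\tau_i(-z/h)$. Their contribution to the sum of $L$ is a constant minus $z$. The total sum is therefore constant throughout the motion. The auxiliary records start and end at the same multiset $A$, so Lemma~\ref{lem:local} gives
\[
a^{2D}\mu(A)\mu(P)=a^{2D}\mu(A)\mu(P').
\]
Since $\mu(A)\mid a^{Dh}$, the theorem holds with $m=2D+Dh$.
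\end{proof}

\section{Proofs for realization}\label{app:real}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For a group, $U_1=\RR^d$, and Theorem~\ref{thm:add} with $a=1$ gives the result.

A polynomial merge extends to a commutative algebraic monoid on $\mathbb C^D$ defined over $\RR$. Every affine algebraic monoid embeds in a matrix monoid~\cite[Chapter~3]{putcha}. Commuting idempotent matrices are simultaneously diagonalizable, so $M$ has finitely many idempotents. By~\cite{br}, there is an integer $k$ such that the $k$-th power of every real point lies in a subgroup of $M$. If $e$ is the identity of the subgroup containing $[x]^k$, then $[x]\mid e$ and $e\mid[x]^k$. Assign each record to the first idempotent with these two properties. This is a finite definable partition.

Let $P_e$ be the multiset of records assigned to $e$, and put $n_1=(b+1)^{k-1}$. In one round, compute over each $P_e$ the sums of $\Lambda(\cdot;e)$ and of all monomials of degree at most $n_1$. The constant monomial gives $|P_e|$.

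If $|P_e|<n_1$, Newton's identities recover the image of $P_e$ under every linear functional. These images determine $P_e$. If $|P_e|\ge n_1$, Lemma~\ref{lem:div}(ii) gives $e\mid\mu(P_e)$, so $\mu(P_e)=e^m\mu(P_e)$. By Theorem~\ref{thm:add}, this element is determined by the sum of $\Lambda(\cdot;e)$. Hence $\psi(\prod_e\mu(P_e))$ is a shared-only function of the aggregates.
\end{proof}

A \emph{$k$-cover} of a nonempty multiset $X$ is a set $A$ of at most $k$ values occurring in $X$ such that $[x]\mid\mu(A)^k$ for every $x\in X$.

\begin{lemma}[Reduction to covers]\label{lem:cover}
For fixed $k$, the element $\mu(X)$ can be computed from boundedly many tame sums and boundedly many calls to a procedure that finds a $k$-cover. Each call is made on $X$ with a bounded list of known values excluded.
\end{lemma}

\begin{proof}
Put $n_0=mk^2(b+1)^{k-1}$. Find covers $A_1,\dots,A_{n_0}$ in succession, each time excluding all copies of the values selected earlier. Let $B$ consist of the records with values in these disjoint sets, and let $P$ consist of the others. The server learns $B$ by counting each selected value. If the records run out at any stage, it has learned all of $X$.

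Otherwise, find a cover $A$ of $P$ and put $a=\mu(A)^k$. Then $P$ lies in $U_a$, and $a^m$ is a product of at most $mk^2$ elements $[x]$ with $x\in P$. Each of them divides $\mu(A_j)^k$ for every $j$. By Lemma~\ref{lem:div}(ii), each divides the product of any $(b+1)^{k-1}$ of the elements $\mu(A_j)$. Using disjoint blocks of indices gives $a^m\mid\mu(B)$.

Compute $\sum_{x\in P}\Lambda(x;a)$. By Theorem~\ref{thm:add}, every multiset $P'$ in $U_a$ with this sum satisfies $\mu(B)\mu(P')=\mu(B)\mu(P)=\mu(X)$. So the shared state determines $\mu(X)$.
\end{proof}

In the two procedures below, the shared state stores all earlier answers. Unused steps are filled with dummy aggregates, so the number of rounds and the shapes are fixed in advance.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We find a cover with boundedly many aggregates. Let $I$ be a compact interval. Call a closed subinterval $I'$ \emph{exceptional in $I$} if some $x\in\operatorname{int}I'$ satisfies
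\[
[x]\nmid[y_1]\cdots[y_b]\qquad\text{for all }y_1,\dots,y_b\in I\setminus\operatorname{int}I'.
\]
The witnesses of $b+1$ disjoint exceptional intervals would contradict Lemma~\ref{lem:div}(i). By Gallai's theorem, a set $\Pi(I)$ of at most $b$ points meets all of them. This set depends only on $I$.

Let $T$ exceed the number of components of $\RR\setminus U_s$ for every $s\in M$. Start with $A_0=\{\min X,\max X\}$. To form $A_{t+1}$ from $A_t$, consider every interval $I$ between consecutive points of $A_t$ and every $\pi\in\Pi(I)$. Add the nearest data values strictly to the left and right of $\pi$, when they exist, and add $\pi$ if it is a data value. The set $A_T$ has bounded size and is found at bounded cost. Put $s=\mu(A_T)$, so that $A_T\subseteq U_s$.

Let $x$ be a data value outside $A_T$. Let $I_t$ be the closed interval between the neighbors of $x$ in $A_t$. These intervals are nested. No $\pi\in\Pi(I_t)$ lies in $I_{t+1}$. Such a point would differ from $x$, and the next data value from $\pi$ toward $x$ would lie in both $A_{t+1}$ and $\operatorname{int}I_{t+1}$. Hence $I_{t+1}$ is not exceptional in $I_t$.

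Suppose that each set $I_t\setminus\operatorname{int}I_{t+1}$, for $0\le t<T$, contains a point outside $U_s$. The endpoints of all the intervals lie in $U_s$ and separate these $T$ points from one another. This contradicts the choice of $T$. So $I_t\setminus\operatorname{int}I_{t+1}\subseteq U_s$ for some $t$. As $I_{t+1}$ is not exceptional, $[x]\mid s^b$. Thus $A_T$ is a $k$-cover for a constant $k$, and Lemma~\ref{lem:cover} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
In a list of $2b+1$ elements of $M$, at most $b$ fail to divide the product of all the others. Otherwise $b+1$ such elements would contradict Lemma~\ref{lem:div}(i). By symmetry, independent records $y_0,\dots,y_{2b}$ with a common finitely supported distribution satisfy
\begin{equation}\label{eq:half}
\Pr\bigl([y_0]\text{ divides }[y_1]\cdots[y_{2b}]\bigr)\ge\tfrac12.
\end{equation}

Initially all records are active. Draw $2b$ active records independently and uniformly, and deactivate each record $x$ for which $[x]$ divides the product of their summaries. Repeat this $T$ times, or until no record is active. Activity is a definable condition on the record and the stored products. A draw uses one maximum over a fresh key coordinate, followed by $d$ maxima that read the winning record. The cost is $O(T)$.

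By~\eqref{eq:half}, each repetition at least halves the expected number of active records. Some record remains active with probability at most $N2^{-T}$. A count detects this event, and the program then reports failure. Otherwise, let $Y$ be the set of sampled values. For every record $x$, the element $[x]$ divides $\mu(\mathbf y)$ for some $\mathbf y\in Y^{2b}$.

The server now reduces $Y$ without further aggregation. For $y\in Y$, let $E_y=\{\mathbf y\in Y^{2b}:[y]\mid\mu(\mathbf y)\}$. Inequality~\eqref{eq:half} holds for every distribution on $Y$. By the minimax theorem, some distribution on $Y^{2b}$ gives every $E_y$ measure at least $1/2$. These sets are traces of a fixed definable family. The net theorem therefore gives boundedly many tuples that meet all of them.

Let $A$ be the set of entries of these tuples. Then $[y]\mid\mu(A)^{2b}$ for all $y\in Y$, and so $[x]\mid\mu(A)^{4b^2}$ for every record $x$. Hence $A$ is a $k$-cover, with $k$ independent of $N$ and $T$. Apply Lemma~\ref{lem:cover} with fresh keys for each call, and take a union bound over the calls.
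\end{proof}

\section{Proofs for lower bounds}\label{app:lower}

\subsection{One-round programs}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Keeping the two largest entries, or the only entry, defines a semialgebraic commutative semigroup. Subsection~\ref{subsec:objects} turns it into a factorization.

Let $F$ list the encoders of a one-round program. Among the open intervals on which all encoders are $C^1$ and monotone, choose $I$ so that $E=\operatorname{span}F'(I)$ has least dimension. Every open subinterval has the same span, and all increments of $F$ on $I$ lie in $E$. Choose $x_0<z<x_1$ in $I$, and choose $y_1,\dots,y_p\in(x_0,z)$ such that the vectors $F'(y_i)$ form a basis of $E$. Take these points as the input. By the inverse function theorem, a small change in $z$ can be offset by small changes in the $y_i$ so that all sums are preserved. Every maximum is attained at $x_0$ or $x_1$. The second largest entry changes while all aggregates stay fixed.
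\end{proof}

\subsection{A factorization for the separating computation}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, first assertion]
We show that there is a constant $n_0$ such that every finite intersection of sets $S(x)$ equals the intersection of at most $n_0$ of them. Suppose that none of $x_1,\dots,x_n$ can be omitted, where $n\ge2$. Choose $t^i\in\bigcap_{k\ne i}S(x_k)\setminus S(x_i)$. Color each pair $i<k$ by some $(j,j')$ with $t^i\in S_j(x_k)$ and $t^k\in S_{j'}(x_i)$. If $n$ is large enough, Ramsey's theorem gives five indices whose pairs have one color $(j,j')$. Rename them $1,\dots,5$ in increasing order.

If $j=j'$, then $t^i\in S_j(x_k)$ whenever $i\ne k$. Each set $S_j(x_k)$ imposes lower and upper bounds on the same two coordinates. So four of the five sets already determine their intersection. The remaining index $i$ has $t^i\in S_j(x_i)$, a contradiction.

If $j\ne j'$, there is a coordinate in which one of $S_j,S_{j'}$ requires the left quarter and the other requires the right quarter. Let $s_i$ be this coordinate of $t^i$. For $x_2$, the points $s_3,s_5$ lie in one quarter and $s_1$ lies in the opposite quarter, so $|s_3-s_5|<|s_1-s_3|$. For $x_4$, the points $s_1,s_3$ lie opposite $s_5$, so the reverse strict inequality holds. This is again a contradiction.

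Call two $n_0$-tuples of records equivalent if they give the same intersection. This relation is definable in $(\RR,<,+,1)$, so it has a choice of representatives definable in that structure~\cite[Chapter~6]{vdd}. Intersection makes the representatives a commutative semigroup. Encode $x$ by the representative of $(x,\dots,x)$, and extend the semigroup as in Subsection~\ref{subsec:objects}. Each client merges the codes of its records, and the decoder tests the represented set for emptiness. Both $\phi_1$ and $\oplus$ are definable in $(\RR,<,+,1)$, hence piecewise affine.
\end{proof}

\subsection{Regions and compensation}

From now on, definability refers to an o-minimal structure containing $\exp$ and the encoders. For compact intervals $I_1,I_2,I_3$ of positive length, the \emph{region of depth $w$} is
\[
R=\{(v_1,v_2,v_3):v_j\subseteq I_j,\ |v_j|\ge4^{-w}|I_j|\text{ for all }j\}.
\]
It is a compact convex subset of $\RR^6$. A record is \emph{$j$-safe} for $R$ if $I_j\subseteq v_j^-$ and $I_{j+1}\subseteq v_{j+1}^+$, and it is \emph{safe} if it is $j$-safe for some $j$. The $j$-safe records form a convex set, and they remain $j$-safe for every subregion. A safe record $x$ satisfies $S(x)\supseteq I_1\times I_2\times I_3$.

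We say that we can \emph{pass to a subregion} with a property if, for each $w$, there is $w'$ such that every region of depth $w'$ contains a region of depth $w$ with that property. The number $w'$ may depend on $N$ and on the definable families involved, but not on the particular members of those families. A bounded number of passes can be composed by choosing the depths backward.

\begin{lemma}[Avoidance]\label{lem:avoid}
Given a member of a definable family of nowhere dense subsets of $\RR^6$, we can pass to a subregion disjoint from it.
\end{lemma}

\begin{proof}
First consider a definable family of nowhere dense subsets of $[0,1]^6$. We claim that, for some $\epsilon\in(0,1)$, each member misses a closed subcube of side $\epsilon$. Otherwise definable choice gives members $E_\epsilon$ meeting every such cube. The set $\{(\epsilon,x):0<\epsilon<1,\ x\in E_\epsilon\}$ has dimension at most $6$, and its frontier contains $\{0\}\times[0,1]^6$. This contradicts the frontier inequality.

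A region of depth $w'>1$ contains all records for which each left endpoint lies in the left half of $I_j$ and $\log_4(|v_j|/|I_j|)\in[-w',-1]$. Rescale these six ranges to $[0,1]$. Include the intervals $I_j$ and the real number $w'$ among the parameters of the family, so that $\epsilon$ is independent of them.

In coordinate $j$, the missed cube allows all left endpoints in an interval $A_j$ of length $\epsilon|I_j|/2$. It allows all lengths in $[4^{-\epsilon(w'-1)}h_j,h_j]$, for some $h_j\le|I_j|/4$. Choose $I_j'\subseteq A_j$ of length $\epsilon h_j$. The region of depth $w$ on these intervals lies in the missed cube once $4^{\epsilon(w'-1)}\ge4^w/\epsilon$.
\end{proof}

In particular, we can pass to a subregion near which a given definable map is $C^1$. Since regions are connected, we can also pass to a subregion inside one part of a given finite definable partition.

\begin{lemma}[Domination by a safe record]\label{lem:cycle}
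Let $g_1,g_2,g_3$ be continuous on $R$. We can pass to a subregion $R'$ for which there are indices $j,j'$ and a record $y\in R$ such that $y$ is $j$-safe for $R'$ and $g_{j'}\le g_j(y)$ on $R'$.
\end{lemma}

\begin{proof}
Let $R$ have depth $3w+2$. Call $\log_4(|I_j|/|v|)$ the level of an interval $v\subseteq I_j$. Let $C_j\subseteq R$ be the compact set on which the levels of $v_j,v_{j+1},v_{j+2}$ lie, respectively, in
\[
[0,w],\qquad[w+1,2w+1],\qquad[2w+2,3w+2].
\]
Choose $j$ and $y=(v_1,v_2,v_3)\in C_j$ that jointly maximize $g_j(y)$. Choose $I_j'\subseteq v_j^-$ of level $w+1$ and $I_{j+1}'\subseteq v_{j+1}^+$ of level $2w+2$, and put $I_{j+2}'=I_{j+2}$. Let $R'$ be the region of depth $w$ on these intervals. Then $y$ is $j$-safe for $R'$, and $R'\subseteq C_{j+2}$. Maximality gives the claim with $j'=j+2$.
\end{proof}

\begin{lemma}[Compensation]\label{lem:comp}
Let $F:\RR^6\to\RR^q$ belong to a definable family. We can pass from $R$ to a subregion $R'$ for which some $p\le q$ has the following property. For each $n\le N$ there is $c_n\in\RR^q$ such that every multiset $Z$ of $n$ records in $R'$ can be completed by a multiset $Y$ of $p$ records in $R$, all safe for $R'$, with $\sum_{Y+Z}F=c_n$.
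\end{lemma}

\begin{proof}
First make $F$ continuously differentiable near the region. We then construct vectors $e_1,\dots,e_q$ in $q$ stages. At stage $i$, let $\pi_i$ be the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_{i-1})^\perp$.

For $j=1,2,3$ in turn, let $o_j$ be the record $(I_1,I_2,I_3)$ of the current region, and then replace $I_j,I_{j+1}$ by $I_j^-,I_{j+1}^+$. Each replacement costs one unit of depth and makes $o_j$ a $j$-safe record. Apply Lemma~\ref{lem:cycle} to $g_j(z)=|\pi_i(F(z)-F(o_j))|$. With the resulting $j$ and $y$, set $e_i=F(y)-F(o_j)$. The segment $[o_j,y]$ lies in the region with which the stage began, and its points are safe for the new region. By the triangle inequality, all $z,z'$ in the new region satisfy
\begin{equation}\label{eq:dom}
|\pi_i(F(z)-F(z'))|\le2|\pi_ie_i|.
\end{equation}
Later segments lie in that region. Hence $|\pi_ie_k|\le2|\pi_ie_i|$ for $k>i$.

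Let $e_1,\dots,e_r$ be the longest linearly independent initial segment. For $z,z'$ in the final region, we can write $F(z)-F(z')=\sum_{i\le r}\lambda_ie_i$. This is clear if $r=q$, and otherwise it follows from~\eqref{eq:dom} with $i=r+1$. Applying $\pi_i$ gives $|\lambda_i|\le2+2\sum_{k>i}|\lambda_k|$, and therefore $\sum_i|\lambda_i|\le3^q$.

Apply Lemma~\ref{lem:arcs} to the images under $F$ of the $q$ segments. We obtain a set $K$ containing each $\pm e_i$, and a constant $\delta$ that depends only on the family of $F$. Fix $z_0$ in the final region. Partition that region by rounding each coefficient of $F(z)-F(z_0)$ down to a multiple of $\delta/(qN)$. The parts belong to a definable family, and their number is bounded in terms of $q,N,\delta$. Pass to a subregion $R'$ inside one part. Then $F(R')-F(R')\subseteq(\delta/N)K$.

Fix $z_1\in R'$. For $Z$ as in the statement, $u=\sum_{z\in Z}(F(z_1)-F(z))$ lies in $\delta K$. Lemma~\ref{lem:arcs} gives $p\le q$ records on the safe segments whose values of $F$ sum to $c+u$, where $p$ and $c$ do not depend on $Z$. Take these records as $Y$, and put $c_n=c+nF(z_1)$.
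\end{proof}

\subsection{The adversary}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, lower bounds]
Suppose that $Q(Q+3)<N$, and list the aggregates in order of execution. The $i$-th encoder $f_i$ belongs to a fixed definable family and is determined by the earlier answers. For $i=0,\dots,Q$, we construct answers $\alpha_1,\dots,\alpha_i$, a region $R_i$, and an integer $n_i\ge N-i(i+3)/2$ with the following property.

\begin{quote}
For every multiset $Z$ of $n_i$ records in $R_i$, there is a multiset $Y$ of $N-n_i$ records, all safe for $R_i$, such that for each $k\le i$:
\[
\textstyle\sum_{Y+Z}f_k=\alpha_k\ \text{ for a sum},\qquad
\max_Yf_k=\alpha_k\ge\sup_{R_i}f_k\ \text{ for a maximum}.
\]
\end{quote}
In particular, the input $Y+Z$ produces the chosen answers. Start with $n_0=N$ and a region deep enough for all passes below, so that $R_Q$ has depth $1$.

Assume the property for $i-1$. By Lemmas~\ref{lem:avoid} and~\ref{lem:cycle}, with $g_1=g_2=g_3=f_i$, we can pass to $R'\subseteq R_{i-1}$ and find $y\in R_{i-1}$ that is safe for $R'$ and satisfies $f_i\le f_i(y)$ on $R'$. Apply Lemma~\ref{lem:comp} in $R'$ to $F=(f_1,\dots,f_i)$. This gives $R_i$ and $p\le i$. Put $n_i=n_{i-1}-p-1$.

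For a multiset $Z$ of $n_i$ records in $R_i$, let $Y'(Z)$ be its completion from Lemma~\ref{lem:comp}. The multiset $\widehat Z=\{y\}+Y'(Z)+Z$ consists of $n_{i-1}$ records in $R_{i-1}$, and $\sum_{\widehat Z}F$ is independent of $Z$. The conditions at stage $i-1$ involve $\widehat Z$ only through these sums. So one multiset $Y_0$ satisfies them for every such $\widehat Z$.

Set $Y=Y_0+\{y\}+Y'(Z)$. Its records are safe for $R_i$. The earlier sum conditions hold by construction. The earlier maximum conditions persist because $y$ and $Y'(Z)$ lie in $R_{i-1}$. The sum of $f_i$ over $Y+Z$ is independent of $Z$. Also, $\max_Yf_i=\max_{Y_0+\{y\}}f_i$ is independent of $Z$ and bounds $f_i$ on $R_i$. Let $\alpha_i$ be whichever of these two values the program requests. This completes the induction.

We have $n_Q>N/2$, so $n_Q\ge2$. Let $I_1,I_2,I_3$ be the intervals of $R_Q$, and put
\[
z=(I_1^-,I_2^-,I_3^-),\qquad z'=(I_1^+,I_2^+,I_3^+).
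\]
If $Z$ consists of copies of $z$, then $\sigma^\star(Y+Z)=1$, because $S(z)$ meets $I_1\times I_2\times I_3$ and the records of $Y$ are safe. Any two sets $S_j(z)$ and $S_{j'}(z')$ constrain a common coordinate to disjoint intervals. So $\sigma^\star(Y+Z)=0$ if $Z$ contains both $z$ and $z'$. The program receives the same answers in the two cases, and it errs in one of them.

For the median, apply the given program to the left endpoint of $v_1$. Take $Z$ to consist entirely of copies of $z$, or entirely of copies of $z'$. Since $n_Q>N/2$, the two inputs have different medians, while their answers agree.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schemas}]
Each entry of a record-axis contraction is a sum of a record-wise map definable in $\Ran$. Each other aggregated coordinate applies one of the schemas to the scalar records $f(x;\theta)$. By Theorem~\ref{thm:main}(b) in the semialgebraic structure, that schema has a sum--max program of bounded cost with encoders definable in $\Ran$. Composing those encoders with $f$ preserves definability. Thus a program that aggregates $Q$ coordinates becomes a sum--max program of cost $O(Q)$, with a constant that depends only on the schemas. Theorem~\ref{thm:sep} gives $Q=\Omega(\sqrt N)$.
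\end{proof}

\end{document}
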